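# Optimal Outer Approximation for Strictly Quasiconvex Multiobjective Programming Problems with Fractional Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thang and Anh showed that finitely many Chebyshev subproblems yield a set lying between the weakly efficient and the weakly $\epsilon$-efficient solution sets of a strictly quasiconvex program with $p$ objectives. We determine how many subproblems this task needs, up to a factor depending only on $p$. If $q\ge1$ of the objectives are ratios of a convex and a concave function, the optimal order is $\epsilon^{-(p-(q+1)/2)}$, and Chebyshev subproblems with their multipliers attain it. For fractional programs this lowers the order from $\epsilon^{-(p-1)}$ to $\epsilon^{-(p-1)/2}$, although the upper image is nonconvex and no smoothness is assumed. We also find the sharp dependence on the ranges of the denominators.

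## 1. Introduction

The subject of this paper is the problem
$$
\operatorname{Vmin}\ f(x)\quad\text{s.t.}\quad x\in\mathcal S. \tag{QVP}
$$
Here $\mathcal S\subset\mathbb R^n$ is nonempty, compact and convex, $p\ge2$, and $f_1,\dots,f_p$ are continuous and strictly quasiconvex on $\mathcal S$. Of the last property we use only the convexity of sublevel sets. Vector inequalities are componentwise, and $e$ is the vector of ones.

Write $\mathcal Y=f(\mathcal S)$ and $\mathcal Y^+=\mathcal Y+\mathbb R^p_+$. The weakly $\epsilon$-efficient set $\mathcal S_\epsilon$ consists of those $x\in\mathcal S$ for which no $x'\in\mathcal S$ has $f(x')<f(x)-\epsilon e$. Taking $\epsilon=0$ gives the weakly efficient set $\mathcal S_{WE}$. As in [15], a box containing $\mathcal Y$ is available. After a translation and a common rescaling of the objectives and the tolerance, we assume
$$\mathcal Y\subseteq[0,1]^p,\qquad 0<\epsilon\le 1/4 .$$

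The main theorem of Thang and Anh [15, Theorem 4.7] states that their copolyblock algorithm stops after finitely many Chebyshev subproblems with a set $ES$ such that
$$\mathcal S_{WE}\subseteq ES\subseteq\mathcal S_\epsilon. \tag{1}$$
It gives no bound on their number. A grid on $p-1$ objectives achieves (1) with $O(\epsilon^{-(p-1)})$ subproblems; see [13, 8] for this classical construction in multiplicative form, and [5] for an adaptive method based on boxes. Copolyblocks cannot improve this order, even for linear problems (Example 5.1).

For convex objectives, polyhedral approximation converges in $O(\epsilon^{-(p-1)/2})$ iterations, as shown by Klamroth and Tind [9], Ararat, Ulus and Umer [2], and Alshahrani [1]. Their arguments need $\mathcal Y^+$ to be convex. This already fails for the linear fractional map $f(x)=\bigl(x,(2-2x)/(2-x)\bigr)$ on $[0,1]$. For fractional programs, the main application in [15], we know of no earlier bound of smaller order than $\epsilon^{-(p-1)}$.

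Call $f_i$ a *ratio with spread* $H_i$ if it is given as $f_i=g_i/h_i$, where $g_i$ is convex, $h_i$ is concave, both are continuous, and $1\le h_i\le H_i$ on $\mathcal S$. This covers nonnegative convex functions over positive concave ones, and convex functions over positive affine ones. The normalization above preserves both forms, provided the lower bound subtracted in the first case is taken nonnegative. A convex objective has $H_i=1$. For an objective with no such representation put $H_i=\infty$. Order the objectives so that $H_1\le\dots\le H_p$, and define
$$
L_i=\min\{1+\ln H_i,\ 1/\epsilon\},\qquad N=\prod_{i=2}^p\sqrt{L_i/\epsilon}. \tag{2}
$$

We show that $N$ is the complexity of (1), up to factors depending only on $p$. One algorithm solves $O_p(N)$ mutually independent subproblems (Theorem 4.5). Conversely, every method in a broad oracle model, even a randomized one, needs $\Omega_p(N)$ subproblems (Theorem 5.2).

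If the spreads are fixed and exactly $q\ge1$ of them are finite, then $N$ has order $\epsilon^{-(p-(q+1)/2)}$. A second algorithm attains this order with Chebyshev subproblems of the type used in [15] (Theorem 4.6). No bound depends on $n$, and no smoothness or constraint qualification is required. When at most one objective is a ratio, our upper bound is the classical grid bound, and our contribution is the matching lower bound.

Several ingredients are borrowed. A grid of reference points with mesh about $\sqrt\epsilon$ is Dudley's device for convex bodies [4], and our parametrization by "point minus multiplier" imitates Minty [11]. The skew-symmetry behind our first subproblem was observed for linear fractional problems by Yen and Phuong [16]. The functions $g_i-y_ih_i$ are standard in generalized fractional programming [3]. The second algorithm applies the centre of gravity method [10, 12] in an order resembling nested dissection [6].

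Section 2 introduces the subproblems and the approximate outcome sets. The algorithms are described in Section 3 and analysed in Section 4. Section 5 gives the examples behind the lower bounds, and Section 6 concludes.

## 2. Theoretical preliminaries

We use two classical results.

* **Minimax theorem** [14]. A continuous function on a product of two nonempty compact convex sets, convex in the first variable and concave in the second, satisfies $\min\max=\max\min$.
* **Grünbaum's inequality** [7]. A closed halfspace containing the centroid of a convex body contains at least a fraction $\exp(-1)$ of its volume. Hence a compact convex subset missing the centroid has at most $2/3$ of the volume.

Fix $q\le p$ such that $f_1,\dots,f_q$ are ratios. The choice $q=1$ is always allowed: we then put $g_1=f_1$, $h_1\equiv1$ and $H_1=1$, whether or not $f_1$ is convex (see Remark 2.1). Write
$$F=(f_1,\dots,f_q),\quad h=(h_1,\dots,h_q),\quad \mathcal H=\prod_{i\le q}[1,H_i],\quad \langle a,b,c\rangle=\sum_{i\le q}a_ib_ic_i,$$
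and let $\Lambda$ be the unit simplex of $\mathbb R^q$.

The other objectives become constraints. Let $k=\lceil2/\epsilon\rceil$. For $b=(b_i)_{i>q}\in\{1/k,2/k,\dots,1\}^{p-q}$, the *slice*
$$\mathcal S_b=\{x\in\mathcal S\mid f_i(x)\le b_i\text{ for all }i>q\}$$
is compact and convex. If $q=p$, the only slice is $\mathcal S$. An empty slice is discarded after one subproblem. Below, $T$ denotes a nonempty slice.

### 2.1. Generating solutions and valid inequalities on a slice

Assume $q\ge2$ until Remark 2.1. The Chebyshev subproblem at $y\in\mathbb R^q$ is
$$\min_{x\in T}\ \max_{i\le q}\,\bigl(f_i(x)-y_i\bigr). \tag{$P^C(y)$}$$

**Lemma 2.1.** *Let $\hat x$ solve $(P^C(y))$ with value $t$, and put $\hat y=y+te$. Then $F(\hat x)\le\hat y$, and there is $\hat\lambda\in\Lambda$ such that*
$$\langle\hat\lambda,h(x),F(x)-\hat y\rangle\ge0\qquad\text{for all }x\in T. \tag{3}$$

*Proof.* Clearly $\hat y\ge F(\hat x)\ge0$, so the functions $g_i-\hat y_ih_i=h_i(f_i-\hat y_i)$ are convex. By optimality their maximum is nonnegative on $T$. Apply the minimax theorem to $\sum_i\lambda_i(g_i-\hat y_ih_i)(x)$ on $T\times\Lambda$. ∎

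Solving $(P^C(y))$ will include finding the multiplier $\hat\lambda$. With $\hat h=h(\hat x)$, we call $\hat z=(\hat y,\hat h,\hat\lambda)$ a *sample at* $y$. By Lemma 2.1, any two samples satisfy
$$\langle\hat\lambda,\hat h',\hat y'-\hat y\rangle\ge0. \tag{4}$$

For the second subproblem, put $a_i=1/(qH_i^2)$ and $\beta_i=\ln(1+qH_i^2)$, and let
$$\psi_i(s)=a_i\int_0^{\max\{s,0\}}\bigl(\exp(\beta_ir)-1\bigr)\,dr .$$
This function is convex, nondecreasing and $C^1$. It satisfies
$$\psi_i'(0)=0,\qquad\psi_i'(1)=1,\qquad\psi_i''(s)\le\beta_i\bigl(\psi_i'(s)+a_i\bigr)\quad(s\ne0). \tag{5}$$
For $v\in\mathbb R^q$ define
$$\Psi_v(x,x')=\sum_{i\le q}h_i(x)h_i(x')\bigl[\psi_i(f_i(x)-v_i)-\psi_i(f_i(x')-v_i)\bigr],$$
and consider
$$\min_{x\in T}\ \max_{x'\in T}\ \Psi_v(x,x'). \tag{$P^G(v)$}$$

**Lemma 2.2.** *The function $\Psi_v$ is convex in $x$ and concave in $x'$. Thus $(P^G(v))$ is a convex program, and its optimal value is $0$.*

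*Proof.* The function $\phi_i(s)=\psi_i(s-v_i)-\psi_i(-v_i)$ is convex and nondecreasing, with $\phi_i(0)=0$. Hence $\phi_i'(s)\ge0$ and $s\phi_i'(s)-\phi_i(s)\ge0$. Since $f_i\ge0$, the function
$$G_i:=h_i\,\phi_i(f_i)=\sup_{s\ge0}\bigl\{\phi_i'(s)g_i-(s\phi_i'(s)-\phi_i(s))h_i\bigr\}$$
is nonnegative and convex. Therefore
$$\Psi_v(x,x')=\sum_i\bigl[G_i(x)h_i(x')-h_i(x)G_i(x')\bigr]$$
is convex in $x$ and concave in $x'$. Since $\Psi_v(x,x')=-\Psi_v(x',x)$, the minimax theorem shows that the optimal value equals its own negative. ∎

**Remark 2.1.** If $q=1$, every minimizer of $f_1$ on $T$ solves $(P^G(v))$ with value $0$. In this case we compute just one such point on each slice, and convexity of $g_1$ is never used.

### 2.2. Certificates and approximate outcome sets

A subset $U$ of a unit cube is *conormal* if $y\in U$ and $y\le y'\le e$ imply $y'\in U$. A *certificate* for $T$ consists of a finite set $X\subseteq T$ and a conormal set $U\subseteq[0,1]^q$ containing $F(T)$, with the following property:
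$$
\text{for all }y\in U,\ \lambda\in\Lambda\text{ there is }x\in X\text{ with }\ \langle\lambda,h(x),F(x)-y-\tfrac34\epsilon e\rangle\le0. \tag{6}
$$
Given a certificate $(X_b,U_b)$ for each nonempty slice, define
$$
\mathcal L=\bigcup_b f(\operatorname{conv}X_b)+\mathbb R^p_+,\qquad
\mathcal U=\bigcup_b\Bigl(U_b\times\prod_{i>q}[b_i-\tfrac1k,1]\Bigr),
$$
$$ES=\{x\in\mathcal S\mid f(x)-\epsilon e\notin\mathcal U\}.$$

**Proposition 2.1.** *These sets satisfy*
$$\mathcal Y\subseteq\mathcal U,\qquad \mathcal U+\tfrac34\epsilon e\subseteq\mathcal L\subseteq\mathcal Y^+,\qquad \mathcal S_{WE}\subseteq ES\subseteq\mathcal S_\epsilon. \tag{7}$$

*Proof.* Each $x\in\mathcal S$ lies in a slice with $b_i-1/k\le f_i(x)\le b_i$ for $i>q$, so $f(x)\in\mathcal U$. Convexity of $\mathcal S$ gives $\mathcal L\subseteq\mathcal Y^+$.

Let $y$ lie in the part of $\mathcal U$ indexed by $b$, and put $z=y+\frac34\epsilon e\ge0$. By (6) and the minimax theorem, there are convex weights $(\theta_x)_{x\in X_b}$ with
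$$\sum_x\theta_x\bigl(g_i(x)-z_ih_i(x)\bigr)\le0\qquad(i\le q).$$
Let $\bar x=\sum_x\theta_xx\in\mathcal S_b$. Convexity of $g_i-z_ih_i$ gives $f_i(\bar x)\le z_i$ for $i\le q$. (For $q=1$, the set $X_b$ is a single point and this is immediate.) For $i>q$ we have $f_i(\bar x)\le b_i\le y_i+\epsilon/2$. Thus $z\in\mathcal L$.

If $x\in\mathcal S\setminus ES$, then $f(x)-\frac14\epsilon e\in\mathcal Y^+$, so $x\notin\mathcal S_{WE}$. If $x\in\mathcal S\setminus\mathcal S_\epsilon$, then $f(x')<f(x)-\epsilon e\le e$ for some $x'\in\mathcal S$. Since $\mathcal U$ is conormal and contains $f(x')$, we get $x\notin ES$. ∎

## 3. The algorithms for solving (QVP)

Each algorithm is run on every slice. The first chooses all its subproblems in advance and permits inexact solutions.

**Algorithm *Grid*.**

1. Put $n_i=\lceil\sqrt{8\beta_i/\epsilon}\,\rceil$. Let $V$ be the set of points of $\prod_{i\le q}\{-1+2j/n_i\mid j=0,\dots,n_i\}$ with at least one coordinate equal to $-1$.
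2. For each $v\in V$, find $x^v\in T$ with $\max_{x'\in T}\Psi_v(x^v,x')\le\epsilon/4$.
3. Return $X=\{x^v\mid v\in V\}$ and the set $U$ of all $y\in[0,1]^q$ for which some $\eta\in\mathcal H$ satisfies
$$\sum_{i\le q}\eta_i\,h_i(x^v)\bigl[\psi_i(f_i(x^v)-v_i)-\psi_i(y_i-v_i)\bigr]\le\epsilon/4\qquad\text{for all }v\in V. \tag{8}$$

The second algorithm is for $q\ge2$, and we write $H=H_q$. It stores samples. For $\tau\ge0$, a triple $(y,\eta,\lambda)$ with $y\in\mathbb R^q$, $\eta\in\mathcal H$ and $0\ne\lambda\in\mathbb R^q_+$ is a *$\tau$-witness* if every stored sample satisfies
$$\langle\hat\lambda,\eta,y-\hat y-\tau e\rangle\ge0\qquad\text{and}\qquad\langle\lambda,\hat h,\hat y-y-\tau e\rangle\ge0. \tag{9}$$
A witness marks a gap between the outer and inner approximations. Storing more samples or increasing $\tau$ can only remove witnesses.

The algorithm works in phases $\gamma=\frac12,\frac14,\dots$. Phase $\gamma$ removes all $\gamma$-witnesses with $y$ in $\Omega_\gamma=[-2\gamma,1+2\gamma]^q$.

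The *address* of a triple with $y\in\Omega_1$ is $y-c$, where $c$ is the positive multiple of $(\lambda_i/\eta_i)_{i\le q}$ with $\sum_ic_i=3q+\sum_iy_i$. It depends continuously on the triple and lies in
$$W_0=\Bigl\{u\in[-8q,8q]^q\ \Big|\ \sum_iu_i=-3q\Bigr\}.$$
In phase $\gamma$, the *walls* of level $m\ge1$ are
$$W_m=\{u\in W_0\mid u_i\in2^m\sqrt\gamma\,\mathbb Z\text{ for some }i\}.$$
Let $\bar m$ be the least integer with $2^{\bar m}\sqrt\gamma\ge1$. Widely spaced walls are cleared of witnesses first, because this shortens the searches between them. At level $m\ge0$ we use the parameters
$$\gamma_m=\frac\gamma{m+1},\qquad\sigma=\frac{\gamma_m-\gamma_{m+1}}3,\qquad\tau=\gamma_{m+1}+\sigma=\gamma_m-2\sigma,\qquad\delta=\frac1H\sqrt{\frac\sigma q}.$$
Let $V_m$ be a maximal $\delta$-separated subset of $W_m$ in the maximum norm.

For $v\in V_m$, let $Z$ be the set of triples with
$$y\in\Omega_\gamma,\qquad\eta\in\mathcal H,\qquad\lambda\ge0,\qquad|y_i-\lambda_i/\eta_i-v_i|\le\delta\quad(i\le q).$$
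We identify a triple with the point $\xi=(\eta_i,\eta_iy_i,\lambda_i)_{i\le q}\in\mathbb R^{3q}$. In these coordinates $Z$ is a polytope. Midpoints, centroids and volumes are taken in these coordinates, within the affine hull of $Z$. Since $\Omega_\gamma\subseteq[-1,2]^q$ and $\delta\le\frac12$, we have on $Z$
$$1\le|\lambda|:=\sum_i\lambda_i\le6qH. \tag{10}$$

Each sample defines two functions on $Z$:
$$
\varphi_{\hat z}(\xi)=\langle\hat\lambda,\eta,y-\hat y-\tau e\rangle,\qquad
\chi_{\hat z}(\xi)=\langle\lambda,\hat h,\hat y-y-\tau e\rangle-\frac12\sum_i\hat h_i\eta_i\Bigl(y_i-\frac{\lambda_i}{\eta_i}-v_i\Bigr)^2 .
$$
The first is linear in $\xi$. In the second, expanding the square cancels the products $\lambda_iy_i$ and leaves
$$\chi_{\hat z}(\xi)=(\text{a linear function of }\xi)-\frac12\sum_i\hat h_i\,\frac{(\eta_iy_i)^2+\lambda_i^2}{\eta_i}, \tag{11}$$
which is concave. Hence the sets
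$$C(s)=\{\xi\in Z\mid\varphi_{\hat z}(\xi)\ge s,\ \chi_{\hat z}(\xi)\ge s\text{ for all stored }\hat z\}$$
are compact and convex. Every point of $C(0)$ is a $\tau$-witness. Conversely, every $\gamma_m$-witness in $Z$ lies in $C(\sigma)$: both triple products above are then at least $2\sigma$, and the subtracted term is at most $qH^2\delta^2/2=\sigma/2$.

**Procedure *Clear*$(v)$.** While $C(\sigma)\ne\emptyset$, compute the centroid $(y,\eta,\lambda)$ of $C(0)$, solve $(P^C(y))$, and store the sample.

**Algorithm *Walls*.**

1. Store a sample at each of the $6^q$ integer points of $\Omega_1$. Set $\gamma=1$.
2. While $\gamma>3\epsilon/8$: halve $\gamma$, and then, for $m=\bar m,\bar m-1,\dots,0$ and each $v\in V_m$, run *Clear*$(v)$.
3. Return the set $X$ of all computed solutions $\hat x$, and
$$U=\{y\in[0,1]^q\mid\exists\,\eta\in\mathcal H:\ \langle\hat\lambda,\eta,y-\hat y\rangle\ge0\text{ for all stored samples}\}. \tag{12}$$

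For both algorithms, membership in $U$ is a linear feasibility problem in the $q$ variables $\eta$. Testing a feasible point for membership in $ES$ therefore needs no further optimization over $\mathcal S$.

## 4. The convergence of Algorithms *Grid* and *Walls*

**Lemma 4.1.** *Algorithm Grid returns a certificate.*

*Proof.* The set $U$ is conormal because each $\psi_i$ is nondecreasing. It contains $F(x)$ for $x\in T$, as we see by taking $\eta=h(x)$ in (8).

To prove (6), let $y\in U$ with $\eta$ as in (8), and let $\lambda\in\Lambda$. Put
$$\mu=\min_{i:\lambda_i>0}\frac{\eta_i\,\psi_i'(y_i+1)}{\lambda_i}>0,\qquad c_i=\frac{\mu\lambda_i}{\eta_i}.$$
Since $0\le c_i\le\psi_i'(y_i+1)$, there is $u_i\in[-1,y_i]$ with $\psi_i'(y_i-u_i)=c_i$. An index $r$ attaining the minimum has $u_r=-1$ and $c_r\ge1$. Rounding $u$ upward therefore gives $v\in V$ with $0\le v_i-u_i\le2/n_i$.

Let $z=F(x^v)$. Convexity gives
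$$\psi_i(z_i-v_i)\ge\psi_i(y_i-u_i)+c_i(z_i-y_i+u_i-v_i).$$
By (5), $\psi_i''\le\beta_i(c_i+a_i)$ almost everywhere to the left of $y_i-u_i$. Hence
$$\psi_i(y_i-v_i)\le\psi_i(y_i-u_i)+c_i(u_i-v_i)+\tfrac12\beta_i(c_i+a_i)(2/n_i)^2.$$
Subtracting and using $2\beta_i/n_i^2\le\epsilon/4$, we obtain
$$c_i(z_i-y_i)\le\psi_i(z_i-v_i)-\psi_i(y_i-v_i)+\tfrac\epsilon4(c_i+a_i).$$

Multiply this by $\eta_ih_i(x^v)$ and sum over $i$. We have $\sum_ia_i\eta_ih_i(x^v)\le1$ and $\Sigma:=\mu\langle\lambda,h(x^v),e\rangle\ge c_r\ge1$. Thus (8) yields
$$\mu\langle\lambda,h(x^v),z-y\rangle\le\tfrac\epsilon4+\tfrac\epsilon4(\Sigma+1)\le\tfrac34\epsilon\,\Sigma .$$
This is (6) with $x=x^v$. ∎

The next two lemmas concern one call of *Clear*$(v)$ in phase $\gamma$ at level $m$. We assume that, when the call begins,

* **(I)** there is no $2\gamma$-witness with $y\in\Omega_{2\gamma}$;
* **(II)** either $m=\bar m$, or no $\gamma_{m+1}$-witness with $y\in\Omega_\gamma$ has its address in $W_{m+1}$.

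Let $C_0$ be the set $C(0)$ at that moment, and put $\Delta=2^m(m+1)^2\sqrt\gamma$. All implied constants depend only on $q$ and $H$.

**Lemma 4.2.** *Let $\xi=(y,\eta,\lambda)$ and $\xi'=(y',\eta',\lambda')$ belong to $C_0$. Let $(\hat y,\hat h,\hat\lambda)$ be any sample at $y$, stored or not. Then*

*i) $\hat y=y+te$ with $|t|<4\gamma$;*

*ii) $y-y'=O(\sqrt\gamma)$;*

*iii) $\lambda=|\lambda|\hat\lambda+O(\Delta)$, and there is $\alpha\in[1/H,H]$ with $\lambda_i(\eta_i-\alpha\hat h_i)=O(\Delta)$ for all $i$.*

*Proof.* In this proof, witnesses refer to the samples $(y^j,h^j,\lambda^j)$ stored when the call begins.

i) Suppose $t\ge4\gamma$. Then $(y+2\gamma e,\eta,\hat\lambda)$ is a $2\gamma$-witness. Indeed, the first inequality of (9) holds because $\xi$ is a $0$-witness, and by (4),
$$\langle\hat\lambda,h^j,y^j-y-4\gamma e\rangle\ge\langle\hat\lambda,h^j,y^j-\hat y\rangle\ge0.$$
Suppose $t\le-4\gamma$. Then $(y-2\gamma e,\hat h,\lambda)$ is a $2\gamma$-witness. Here the second inequality is inherited from $\xi$, and
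$$\langle\lambda^j,\hat h,y-4\gamma e-y^j\rangle\ge\langle\lambda^j,\hat h,\hat y-y^j\rangle\ge0.$$
Both cases contradict (I), since $y\pm2\gamma e\in\Omega_{2\gamma}$.

ii) Let $\bar\xi=(\bar y,\bar\eta,\bar\lambda)\in C_0$ be the midpoint of $\xi$ and $\xi'$. A direct computation gives
$$\tfrac12\bigl(\eta_iy_i^2+\eta_i'(y_i')^2\bigr)-\bar\eta_i\bar y_i^2=\frac{\eta_i\eta_i'}{2(\eta_i+\eta_i')}(y_i-y_i')^2\ge\tfrac14(y_i-y_i')^2 .$$
By (11), the function $\chi$ of each stored sample is at least $\frac18\|y-y'\|_2^2$ at $\bar\xi$. With (10), this gives
$$\langle\bar\lambda,h^j,y^j-\bar y-4\gamma e\rangle\ge\tfrac18\|y-y'\|_2^2-24qH^2\gamma .$$
If the right side were nonnegative, $(\bar y+2\gamma e,\bar\eta,\bar\lambda)$ would be a $2\gamma$-witness, contrary to (I).

iii) If $m=\bar m$, then $\Delta\ge1$, and the claim holds with $\alpha=1$ by boundedness. So let $m<\bar m$, and put $s=\sigma/(6H\gamma)$. Note that $1/s=O((m+1)^2)$.

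Consider the two left sides of (9) with $\gamma_{m+1}$ in place of $\tau$. At $\xi$ both are at least $\sigma$. By (4) and i), the first is at least $-5H\gamma$ when $\eta$ is replaced by $\hat h$. Likewise the second is at least $-5H\gamma$ when $\lambda$ is replaced by $\hat\lambda$.

For $0\le r\le s$ we have $(1-r)\sigma-5rH\gamma\ge0$. Hence, with
$$\eta^r=(1-r)\eta+r\hat h,\qquad\lambda^r=(1-r)\lambda+r\hat\lambda,$$
both $(y,\eta,\lambda^r)$ and $(y,\eta^r,\lambda)$ are $\gamma_{m+1}$-witnesses. Their addresses trace continuous paths that avoid $W_{m+1}$, by (II). Along each path, every coordinate of the address therefore changes by less than $2^{m+1}\sqrt\gamma$.

The point $y$ is fixed along these paths, and the normalizing factors in the addresses are bounded above and below by positive constants. So there are $\mu,\mu'$, bounded in the same way and independent of $i$, such that
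$$\frac{\lambda^s_i}{\eta_i}=\mu\frac{\lambda_i}{\eta_i}+O(2^m\sqrt\gamma),\qquad\frac{\lambda_i}{\eta^s_i}=\mu'\frac{\lambda_i}{\eta_i}+O(2^m\sqrt\gamma).$$
Clear the denominators, and divide by $s$ and $\mu's$ respectively. This gives numbers $\nu,\nu'$, independent of $i$, with
$$\hat\lambda_i=\nu\lambda_i+O(\Delta),\qquad\lambda_i\hat h_i=\nu'\lambda_i\eta_i+O(\Delta).$$
Summing over $i$ shows that $\nu=1/|\lambda|+O(\Delta)$ and $\nu'=1/\alpha+O(\Delta)$, where
$$\alpha=\frac{\sum_i\lambda_i\eta_i}{\sum_i\lambda_i\hat h_i}\in[1/H,H].$$
Substituting these values back proves iii). ∎

**Lemma 4.3.** *Under (I) and (II), Clear$(v)$ stops after $O(m+1)$ subproblems.*

*Proof.* Whenever $C(\sigma)$ contains a point, $C(0)$ contains a neighbourhood of that point in $Z$, and so has positive volume.

Let $\hat z$ be a sample taken during the call at the centroid $\xi=(y,\eta,\lambda)\in C_0$, with $\hat y=y+te$. Then
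$$\varphi_{\hat z}(\xi)=-(t+\tau)\langle\hat\lambda,\eta,e\rangle,\qquad\chi_{\hat z}(\xi)\le(t-\tau)\langle\lambda,\hat h,e\rangle .$$
At least one of these is negative. By Grünbaum's inequality, after $j$ steps
$$\operatorname{vol}C(0)\le(2/3)^j\operatorname{vol}C_0. \tag{13}$$

Next we bound $\varphi_{\hat z}$ and $\chi_{\hat z}$ from below on all of $C_0$. Let $\xi'=(y',\eta',\lambda')\in C_0$. For the analysis only, choose a sample $\hat z'$ at $y'$, and let $\alpha'$ be the number given for it by Lemma 4.2 iii).

By Lemma 4.2 ii) and the definition of $Z$, we have $\lambda_i/\eta_i-\lambda_i'/\eta_i'=O(\sqrt\gamma)$. Part iii), applied to $\xi$, then gives $\hat\lambda_i\le H\lambda_i'+O(\Delta)$. Part iii), applied to $\xi'$, now gives
$$\hat\lambda_i(\eta_i'-\alpha'\hat h_i')=O(\Delta).$$
Also $\hat y'-y'=O(\gamma)$ and $\hat y'-\hat y=O(\sqrt\gamma)$. Consequently
$$
\begin{aligned}
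\varphi_{\hat z}(\xi')&=\langle\hat\lambda,\eta',\hat y'-\hat y\rangle+O(\gamma)=\alpha'\langle\hat\lambda,\hat h',\hat y'-\hat y\rangle+O(\Delta\sqrt\gamma),\\
\chi_{\hat z}(\xi')&=\langle\lambda',\hat h,\hat y-\hat y'\rangle+O(\gamma)=|\lambda'|\,\langle\hat\lambda',\hat h,\hat y-\hat y'\rangle+O(\Delta\sqrt\gamma).
\end{aligned}
$$
Both main terms on the right are nonnegative by (4). Thus $\varphi_{\hat z},\chi_{\hat z}\ge-R\sigma$ on $C_0$, where $0<R=O(2^m(m+1)^4)$ does not depend on $\hat z$. The same bound holds trivially for the samples stored before the call.

Suppose that $C(\sigma)$ still contains a point $\xi^*$ after $j$ steps, and put $\rho=1/(R+1)$. By concavity,
$$(1-\rho)\xi^*+\rho\,C_0\subseteq C(0).$$
Comparing with (13), we find $\rho^{3q}\le(2/3)^j$. Hence $j=O(\ln(R+1))=O(m+1)$. ∎

**Lemma 4.4.** *Algorithm Walls returns a certificate after $O(\epsilon^{-(q-1)/2})$ subproblems.*

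*Proof.* Each $y\in\Omega_1$ is within $\frac12$ of an integer point $y'\in\Omega_1$ in the maximum norm. Let $\hat y=y'+te$ belong to the sample at $y'$. If $t\ge0$ then $y-\hat y-e<0$, and if $t\le0$ then $\hat y-y-e<0$. So no $1$-witness with $y\in\Omega_1$ survives Step 1. This is (I) for the first phase.

Assume (I) in phase $\gamma$ and (II) at level $m$. Each call at this level stops by Lemma 4.3. Suppose that afterwards some $\gamma_m$-witness with $y\in\Omega_\gamma$ had its address in $W_m$. Rescale its $\lambda$ so that the address equals $(y_i-\lambda_i/\eta_i)_i$. The witness then lies in $Z$ for some $v\in V_m$. It therefore belonged to $C(\sigma)$ when *Clear*$(v)$ stopped, which is impossible.

For $m\ge1$ this proves (II) at level $m-1$. For $m=0$ it shows that no $\gamma$-witness has $y\in\Omega_\gamma$, which is (I) for the next phase. By induction, (I) and (II) hold at every call.

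We now count subproblems. The set $W_0$ is bounded and has dimension $q-1$. For $1\le m\le\bar m$, the set $W_m$ is a union of $O(2^{-m}\gamma^{-1/2})$ uniformly bounded convex sets of dimension at most $q-2$. Since $1/\delta=O((m+1)\gamma^{-1/2})$, we get
$$|V_m|=O\bigl(2^{-m}(m+1)^{q-1}\gamma^{-(q-1)/2}\bigr)\qquad(0\le m\le\bar m).$$
The series $\sum_m2^{-m}(m+1)^q$ converges. By Lemma 4.3, phase $\gamma$ thus solves $O(\gamma^{-(q-1)/2})$ subproblems. These bounds grow geometrically, and the last phase has $3\epsilon/16<\gamma\le3\epsilon/8$. The count follows.

Finally, the set (12) is conormal, and it contains $F(T)$ by (3). Let $y\in U$ with $\eta$ as in (12), let $\lambda\in\Lambda$, and let $\gamma$ be the last phase. The triple $(y+\gamma e,\eta,\lambda)$ satisfies the first inequality of (9) with $\tau=\gamma$ for all samples. It is not a $\gamma$-witness, so some sample has
$$\langle\lambda,\hat h,\hat y-y-2\gamma e\rangle<0.$$
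Since $F(\hat x)\le\hat y$ and $2\gamma\le\frac34\epsilon$, property (6) follows. ∎

**Theorem 4.5.** *For an arbitrary problem (QVP), let $q$ be the largest index with $1+\ln H_q\le1/\epsilon$, or $q=1$ if there is none. Algorithm Grid produces sets $\mathcal L$, $\mathcal U$ and $ES$ satisfying (7), and in particular $\mathcal S_{WE}\subseteq ES\subseteq\mathcal S_\epsilon$, from at most*
$$p\,\bigl(36\ln(p+1)\bigr)^{(p-1)/2}\,N$$
*subproblems. All of them can be solved in parallel.*

*Proof.* The inclusions follow from Lemma 4.1 and Proposition 2.1. There are $k^{p-q}$ slices, and $k\le3/\epsilon=3\sqrt{L_i/\epsilon}$ for $i>q$. Since $n_1\le\dots\le n_q$, we have $|V|\le q\prod_{i=2}^q(n_i+1)$. For $2\le i\le q$,
$$\beta_i\le\ln(p+1)+2\ln H_i\le2L_i\ln(p+1),$$
so $n_i+1\le6\sqrt{L_i\ln(p+1)/\epsilon}$. Multiplying these bounds gives the count. ∎

**Theorem 4.6.** *Suppose that $f_1,\dots,f_q$ are ratios, where $2\le q\le p$. Algorithm Walls produces sets satisfying (7) after*
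$$O\bigl(\epsilon^{-(p-(q+1)/2)}\bigr)$$
*Chebyshev subproblems, whichever optimal solutions and multipliers are returned. The constant depends only on $p$ and $H_q$. If all objectives are ratios, the number is $O(\epsilon^{-(p-1)/2})$.*

*Proof.* Apply Lemma 4.4 on each of the at most $k^{p-q}=O(\epsilon^{-(p-q)})$ nonempty slices, and then apply Proposition 2.1. ∎

## 5. Worst-case examples

The first example shows that the gain cannot be obtained with copolyblocks, that is, with finite unions of boxes $[v,e]$.

**Example 5.1.** Let $f(x)=x$ on the unit simplex of $\mathbb R^p$. Suppose that a copolyblock contains $\mathcal Y$ and that each vertex $v$ satisfies $v+\epsilon e\in\mathcal Y^+$, as the stopping rule of [15] requires. Then $\sum_iv_i\ge1-p\epsilon$. So the part of $\mathcal Y$ above $v$ lies in a copy of $\mathcal Y$ scaled by $p\epsilon$. Comparing volumes, we see that there are at least $(p\epsilon)^{-(p-1)}$ vertices. The algorithm of [15] solves a subproblem at each of them, whereas Theorem 4.6 needs $O(\epsilon^{-(p-1)/2})$ subproblems in total.

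The second example applies to general methods.

**Example 5.2.** Given $\epsilon$ and $H_1,\dots,H_p$, put $\kappa_i=L_i-1$. Use variables $x=(g,h)\in\mathbb R^{2p}$ and objectives $f_i(x)=g_i/h_i$ on
$$Q=\{(g,h)\mid0\le g_i\le h_i,\ 1\le h_i\le\exp(\kappa_i),\ i=1,\dots,p\}.$$
These objectives are linear fractional with values in $[0,1]$, and $1\le h_i\le H_i$.

Let $s_i=64p\sqrt{\epsilon/L_i}$, so that $s_i\ge64p\epsilon$, and let
$$J=\prod_{i=2}^p\bigl(s_i\mathbb Z\cap[0,\tfrac12]\bigr).\qquad\text{Then}\quad|J|\ge\prod_{i=2}^p\frac1{2s_i}=(128p)^{1-p}N.$$
For $t=(t_2,\dots,t_p)\in J$, put
$$y(t)=\Bigl(\frac1{2p}\sum_{i\ge2}(1-t_i)^2,\ t_2,\dots,t_p\Bigr)\in[0,\tfrac12]^p .$$
Let $x_t,x_t^+\in Q$ be the points with $h_1=1$, $h_i=\exp(\kappa_it_i)$ for $i\ge2$, and
$$f(x_t)=y(t),\qquad f(x_t^+)=y(t)+2\epsilon e.$$
Consider the feasible sets
$$\mathcal S^*=\operatorname{conv}\Bigl(\{x_t^+\mid t\in J\}\cup\{\tfrac12(x_t+x_{t'})\mid t,t'\in J,\ t\ne t'\}\Bigr),\qquad\mathcal S^t=\operatorname{conv}(\mathcal S^*\cup\{x_t\}).$$

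**Lemma 5.1.** *i) The point $x_t^+$ is weakly efficient for $\mathcal S^*$, but not weakly $\epsilon$-efficient for $\mathcal S^t$.*

*ii) A convex set disjoint from $\mathcal S^*$ meets $\mathcal S^t$ for at most one $t\in J$.*

*Proof.* i) The second assertion holds because $f(x_t)=f(x_t^+)-2\epsilon e$. For the first, put $w_1=p$ and $w_i=(1-t_i)\exp(-\kappa_it_i)$ for $i\ge2$. Define the linear function
$$\ell_t(x)=\sum_{i=1}^pw_i\bigl(g_i-(y_i(t)+2\epsilon)h_i\bigr).$$
For $t'\in J$ and $u=t'-t$, substitution gives
$$\ell_t(x_{t'})=\sum_{i\ge2}B_i-2\epsilon\Bigl(p+\sum_{i\ge2}(1-t_i)\Bigr),\qquad B_i=\frac{u_i^2}2+(1-t_i)\bigl(\exp(\kappa_iu_i)-1\bigr)(u_i-2\epsilon).$$

If $u_i=0$, then $B_i=0$. Otherwise $|u_i|\ge s_i$, so $u_i-2\epsilon$ has the sign of $u_i$ and modulus at least $s_i/2$. Also $|\exp(\kappa_iu_i)-1|\ge\frac12\min\{1,\kappa_is_i\}$. Hence
$$B_i\ge\tfrac12s_i^2+\tfrac18\min\{s_i,\kappa_is_i^2\}\ge\tfrac18\min\{s_i,L_is_i^2\}\ge8p\epsilon.$$
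Thus $\ell_t(x_t)\ge-4p\epsilon$, while $\ell_t(x_{t'}^+)\ge\ell_t(x_{t'})\ge4p\epsilon$ for $t'\ne t$. Since $\ell_t(x_t^+)=0$, it follows that $\ell_t\ge0$ on $\mathcal S^*$. On the other hand, $f(x)<f(x_t^+)$ implies $\ell_t(x)<0$. So $x_t^+$ is weakly efficient for $\mathcal S^*$.

ii) Suppose that the set contains $a=(1-r)d+rx_t$ and $a'=(1-r')d'+r'x_{t'}$, where $t\ne t'$, $d,d'\in\mathcal S^*$ and $r,r'\in(0,1]$. Then it contains $(r'a+ra')/(r+r')$. This point is a convex combination of $d$, $d'$ and $\frac12(x_t+x_{t'})$, so it lies in $\mathcal S^*$, a contradiction. ∎

The oracle model is as follows. A method knows $Q$ and $f$, and asks queries about an unknown polytope $\mathcal S\subseteq Q$. It then outputs a set $E\subseteq Q$. It succeeds if $ES=E\cap\mathcal S$ satisfies (1).

A query is *convex* if, for every answer that is correct for $\mathcal S$, there is a convex set $K$ disjoint from $\mathcal S$ such that the answer remains correct for every polytope $\mathcal S'$ with $\mathcal S\subseteq\mathcal S'\subseteq Q\setminus K$. The following queries are convex. In the first three, $K$ is to be intersected with the side constraints.

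* Minimizing any quasiconvex function over $\mathcal S$ under convex side constraints. Take for $K$ the points of smaller value, or all points if the answer is "infeasible".
* Solving $(P^C(y))$ with its multiplier. Take the points violating (3).
* Solving $(P^G(v))$ to tolerance $\epsilon/4$. Take $\{x'\mid\Psi_v(x^v,x')>\epsilon/4\}$, which is convex by Lemma 2.2.
* Membership and separation queries for $\mathcal S$. Take the empty set or a separating open halfspace.

**Theorem 5.2.** *Let $0<\epsilon\le\frac14$ and $1\le H_1\le\dots\le H_p\le\infty$. Suppose that a possibly randomized method uses convex queries and succeeds with probability at least $2/3$, for every polytope $\mathcal S\subseteq Q$ and every correct oracle. Then its expected number of queries on the linear fractional problem with feasible set $\mathcal S^*$ is at least*
$$\tfrac13(128p)^{1-p}N .$$

*Proof.* Fix an oracle for $\mathcal S^*$, together with a set $K$ for each answer. On $\mathcal S^t$, use an oracle that gives the same answer whenever that answer is correct. Run the method on both instances with the same random choices.

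Let $A_t$ be the event that some set $K$ arising in the run on $\mathcal S^*$ meets $\mathcal S^t$. Outside $A_t$, the two runs coincide and give the same $E$. By Lemma 5.1 i), success on $\mathcal S^*$ requires $x_t^+\in E$, while success on $\mathcal S^t$ requires $x_t^+\notin E$. Both runs succeed simultaneously with probability at least $1/3$, so $\Pr(A_t)\ge1/3$.

By Lemma 5.1 ii), each query accounts for at most one of the events $A_t$. The expected number of queries is therefore at least $\sum_t\Pr(A_t)\ge|J|/3$. ∎

## 6. Conclusion

The finite termination theorem of [15] has a sharp quantitative form. Up to factors depending only on $p$, the number $N$ in (2) of subproblems is both sufficient and necessary for (1). Fractional programs with fixed spreads have the same order $\epsilon^{-(p-1)/2}$ as convex programs. The order $\epsilon^{-(p-1)}$ of general strictly quasiconvex programs is reached when the spreads become exponential in $1/\epsilon$.

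These are counts of subproblems, and no numerical experiments are reported. Algorithm *Grid* solves convex–concave saddle problems. Algorithm *Walls* assumes exact Chebyshev solutions with multipliers, and we have not bounded the cost of its auxiliary computations in dimension $3q$. Its count is optimal in $\epsilon$. Whether Chebyshev subproblems also attain the optimal dependence on the spreads remains open.
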